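# A short proof of exactness for the biconvex $\ell_2-\ell_0$ reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bechensteen, Blanc-Féraud and Aubert replace the non-negative $\ell_2-\ell_0$ problems of localization microscopy by a biconvex penalty problem. Their main result is that this penalty is exact when its parameter satisfies $\rho>\sigma(A)\|d\|$ and the matrix $A$ has full rank. We give a short, self-contained proof for both the constrained form (integer sparsity level $k\ge0$) and the penalized form (weight $\lambda\ge0$). It rests on one inequality: the least-squares term becomes globally Lipschitz once it is capped at its value at the origin. The proof needs no rank assumption and holds for every $\rho>0$ that is at least $\|d\|$ times the largest column norm of $A$.

## 1. Introduction

In single-molecule localization microscopy, a few point sources must be located from a blurred and coarsely sampled image. On a fine grid, this is a sparse non-negative least-squares problem. The algorithms CoBic and PeBic of [1] address it through a biconvex functional $G_\rho$. They are justified by Theorems 1 and 2 of [1], which relate the minimizers of $G_\rho$ to those of the sparse problem. This note proves these two theorems by a single elementary argument.

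## 2. Direct and inverse problem

### 2.1. Formulation of the inverse problem

An acquisition $d\in\mathbb R^P$ is a noisy observation of $Ax$, where $x\in\mathbb R^N$ holds the intensities and $A\in\mathbb R^{P\times N}$ models blur and downsampling. Below, $A$ and $d$ are arbitrary. Put

$$f(x)=\tfrac12\|Ax-d\|^2 .$$

The *constrained* problem minimizes $f(x)$ over $x\ge0$ with $\|x\|_0\le k$, where $k\ge0$ is an integer. The *penalized* problem minimizes $f(x)+\lambda\|x\|_0$ over $x\geq0$, where $\lambda\ge0$.

### 2.2. State-of-the-art of exact penalties

**Equilibrium constraints.** The reformulation is due to Yuan and Ghanem [3], who study the constrained form with a convex Lipschitz data term; see also [4]. Least squares is not Lipschitz, and it is treated in [1] and in the report [2]. The proof in [1] passes through ten lemmas, involving norms of submatrices, subdifferentials, normal cones and a case analysis of the auxiliary variable.

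Three steps of that proof also need repair:

- The expansion of $\|Ax\|^2$ in its Lemma 7 omits the cross term between the two blocks of columns.
- Its Lemma 8 reads Lemma 6 as a description of every minimizer in the auxiliary variable, which fails when entries of $x$ are tied (see Example 1).
- The proof of part 2 takes the existence of a global minimizer of $G_\rho$ for granted.

**Relaxations.** Eliminating the auxiliary variable from the constrained form gives the trimmed lasso, whose exactness was studied in [5]. The threshold $\rho_0$ used below appears in Bertsimas, Copenhaver and Mazumder [6], for global minimizers with an added $\ell_1$ term. Amir, Basri and Nadler [7, Theorem 2.1] show that local minimizers are $k$-sparse above the same threshold. Yagishita and Gotoh [8] treat directional stationary points in a general framework, using a formula for the directional derivative of the trimmed norm. In the penalized form, elimination gives the capped-$\ell_1$ penalty, whose exactness on boxes and compact polyhedra is treated in [9].

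These results concern functionals of $x$ alone. Local minimality of $G_\rho$ allows only small moves of the auxiliary variable, so it requires a further argument.

**Contribution:** We prove both theorems of [1] at once, from two lemmas of a few lines each. The proof uses the triangle inequality, convexity, and the vanishing of a derivative at an interior minimum. It needs no subdifferential calculus, no existence theorem, and no description of all the minimizers in the auxiliary variable.

Several ingredients are known. Lemma 2 is classical and occurs in [1,3]. Comparison with $x=0$ is used in [1, Lemma 4] to bound the residual at a minimizer. That a penalty is exact above a Lipschitz constant is Clarke's principle [10, Proposition 2.4.3]. The simplification comes from two steps:

- Lemma 1 turns the comparison with $0$ into an inequality valid at *all* points, which gives both directions of the theorems.
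- A small move of the auxiliary variable disposes of ties and fractional entries, in both forms simultaneously.

No cited result is used in the proofs.

**Notations:**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ the $\ell_1$ norm, and $\|x\|_0$ the number of non-zero entries of $x$.
- $a_1,\dots,a_N$ are the columns of $A$, and $\sigma(A)$ is its largest singular value.
- $\iota_X$ equals $0$ on $X$ and $+\infty$ elsewhere.
- A local minimizer is a point of finite value that minimizes the function on some open neighborhood.

## 3. Exact reformulation

Introduce an auxiliary variable $u\in\mathbb R^N$. In the constrained form, set

$$I(u)=\begin{cases}0&\text{if }u\in[-1,1]^N\text{ and }\|u\|_1\le k,\\+\infty&\text{otherwise,}\end{cases}\tag{1}$$

and in the penalized form, set

$$I(u)=\begin{cases}\lambda\|u\|_1&\text{if }u\in[-1,1]^N,\\+\infty&\text{otherwise.}\end{cases}\tag{2}$$

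With $\mathcal S=\{(x,u):\|x\|_1=\langle x,u\rangle\}$, the two functionals of [1] are

$$G(x,u)=f(x)+I(u)+\iota_{\ge0}(x)+\iota_{\mathcal S}(x,u),$$

$$G_\rho(x,u)=f(x)+I(u)+\iota_{\ge0}(x)+\rho\big(\|x\|_1-\langle x,u\rangle\big).$$

For $x\ge0$ and $u\in[-1,1]^N$, membership in $\mathcal S$ means that $u_i=1$ whenever $x_i>0$. Minimizing $G$ over $u$ therefore gives back the problems of Section 2.1. For $\rho>0$, the functional $G_\rho$ is convex in each variable separately, and

$$G_\rho\le G\ \text{ everywhere},\qquad G_\rho=G\ \text{ on }\mathcal S.\tag{3}$$

In Section 6 we prove exactness under the assumption

$$\rho>0\quad\text{and}\quad\rho\ge\rho_0:=\|d\|\max_i\|a_i\|.\tag{4}$$

Since $\|a_i\|\le\sigma(A)$, the assumption $\rho>\sigma(A)\|d\|$ of [1] implies (4).

## 4. The minimization algorithm and the hypotheses

The algorithm of [1] alternates proximal steps in $x$ and $u$, and raises $\rho$ up to the value $\sigma(A)\|d\|$. If $A\neq0$ and $d\ne0$, this final value satisfies (4), although it misses the strict inequality of [1]. Exactness is, however, a statement about minimizers, and it does not extend to all fixed points of the algorithm.

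The following examples show this and test the hypotheses. All three use $A=(1\ \ 1)$ and $d=1$, so that $\rho_0=1$ and $\sigma(A)\|d\|=\sqrt2$.

**Example 1 (optimality in each block is not enough).** Take $k=1$, $1\le\rho<2$, $u=(\frac12,\frac12)$ and $x_1=x_2=(2-\rho)/4$. Then $x$ minimizes $G_\rho(\cdot,u)$ and $u$ minimizes $G_\rho(x,\cdot)$, yet $(x,u)\notin\mathcal S$. Any proof must therefore use local minimality in both variables jointly.

**Example 2 ($k$ must be an integer).** This is implicit in [1], where $k$ counts pixels. For $k=\frac12$, $G$ is finite only when $x=0$, so $\min G=\frac12$. With $\rho=\frac32$, however, $G_\rho\big((\frac14,0),(\frac12,0)\big)=\frac{15}{32}$.

**Example 3 ($\rho_0$ cannot be replaced by a smaller multiple).** Take $k=0$ in (1), or $\lambda\ge\frac12$ in (2). Then $\min G=\frac12$, while for $0<\rho<1$ we have $G_\rho\big((1-\rho,0),(0,0)\big)=\frac12-\frac12(1-\rho)^2$.

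## 5. Conclusion

Least squares fails to be Lipschitz only at points that fit the data worse than $x=0$, and a comparison with $0$ removes these points. Under (4), the constrained and penalized forms are then handled by the same argument. They differ only in how a binary auxiliary vector is chosen.

## 6. Mathematical justification

**Theorem 1 (Constrained form).** *Let $A$ and $d$ be arbitrary, let $I$ be given by (1) with an integer $k\ge0$, and let $\rho$ satisfy (4). Then:*

1. *Every local (respectively global) minimizer of $G_\rho$ lies in $\mathcal S$ and is a local (respectively global) minimizer of $G$.*
2. *Every global minimizer of $G$ is a global minimizer of $G_\rho$.*

**Theorem 2 (Penalized form).** *Let $A$ and $d$ be arbitrary, let $I$ be given by (2) with $\lambda\ge0$, and let $\rho$ satisfy (4). Then statements 1 and 2 of Theorem 1 hold.*

Theorem 2 of [1] allows the auxiliary variable to be modified in statement 1. The version above shows that no modification is needed.

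We first prove the two lemmas, under the assumptions of either theorem.

**Lemma 1.** *For all $x,y\in\mathbb R^N$,*

$$\min\{f(0),f(y)\}\le f(x)+\rho\|x-y\|_1,$$

*and the inequality is strict if $x\ne y$.*

*Proof.* The case $x=y$ is trivial, so let $x\neq y$. Put $\alpha=\|Ax-d\|$ and $\beta=\min\{\|d\|,\|Ay-d\|\}$. We must show that $\frac12(\beta^2-\alpha^2)<\rho\|x-y\|_1$. This is clear if $\beta\le\alpha$. Otherwise, by the triangle inequality and (4),

$$\tfrac12(\beta^2-\alpha^2)<\beta(\beta-\alpha)\le\|d\|\,\|A(x-y)\|\le\rho\|x-y\|_1.\qquad\square$$

**Lemma 2.** *For every $x\ge0$, the function $G_\rho(x,\cdot)$ has a global minimizer $v\in\{0,1\}^N$.*

*Proof.* We minimize $I(u)-\rho\langle x,u\rangle$. Replacing each $u_i$ by $|u_i|$ does not increase it, so we may take $u\in[0,1]^N$.

In case (2), the function is $\sum_i(\lambda-\rho x_i)u_i$, and we set $v_i=1$ exactly when $\rho x_i>\lambda$.

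In case (1), we may assume $k\le N$. Let $v$ indicate $k$ largest entries of $x$, with ties broken arbitrarily, and let $\tau\ge0$ be the largest remaining entry ($\tau=0$ if there is none). Then $(x_i-\tau)(u_i-v_i)\le0$ for all $i$. Summing gives $\langle x,u-v\rangle\le\tau(\|u\|_1-k)\le0$ whenever $I(u)<\infty$. $\square$

*Proof of Theorems 1 and 2.* Let $(x,u)$ be any point where $G_\rho$ is finite. Take $v$ from Lemma 2 and put $y_i=v_ix_i$. Since $x\ge0$ and $v$ is binary, $y\ge0$ and

$$\|x\|_1-\langle x,v\rangle=\|x-y\|_1,\qquad(y,v)\in\mathcal S.\tag{5}$$

*Statement 2.* By the choice of $v$, (5) and Lemma 1,

$$G_\rho(x,u)\ \ge\ G_\rho(x,v)=f(x)+\rho\|x-y\|_1+I(v)\ \ge\ \min\{G(0,v),G(y,v)\}.$$

Hence $\inf G_\rho\ge\inf G$. If $(\hat x,\hat u)$ is a global minimizer of $G$, then (3) gives $G_\rho(\hat x,\hat u)\le G(\hat x,\hat u)\le\inf G_\rho$, as required.

*Statement 1.* Suppose now that $(x,u)$ minimizes $G_\rho$ on an open neighborhood $U$; for a global minimizer, take the whole space. Let $w=u+t(v-u)$, with $t\in(0,1)$ so small that $(x,w)\in U$. Convexity in the second variable gives $G_\rho(x,w)\le G_\rho(x,u)$, so $(x,w)$ also minimizes $G_\rho$ on $U$. If $x_i>0$, the derivative with respect to $x_i$ therefore vanishes at both points:

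$$\partial_if(x)+\rho(1-u_i)=0=\partial_if(x)+\rho(1-w_i).$$

Thus $u_i=w_i$, that is, $u_i=v_i$, whenever $x_i>0$. The other entries of $v$ play no role in (5), so (5) holds with $u$ in place of $v$.

The function $G_\rho(\cdot,u)$ is convex, so its local minimizer $x$ is global. Comparing $x$ with $0$ and with $y$, and cancelling $I(u)$, we obtain

$$f(x)+\rho\|x-y\|_1\le\min\{f(0),f(y)\}.$$

Lemma 1 forces $x=y$, so $(x,u)\in\mathcal S$. Finally, (3) gives $G(x,u)=G_\rho(x,u)\le G_\rho\le G$ on $U$, so $(x,u)$ minimizes $G$ on $U$. $\square$
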